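\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oD}{\overline{D}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Reflected backward SPDEs with space-mean dependence in the barrier and in the reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
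\maketitle

\begin{abstract}
We study reflected backward stochastic partial differential equations (BSPDEs) in the variational setting based on $W^{1,2}(D)$, where $D$ is a bounded Lipschitz domain. The constraint is $Y-a\overline Y\ge L$ and the reflection term is $\eta-b\overline\eta$, where the bar denotes the space-mean and $\eta$ is a random measure. The generator is Lipschitz and coercive, and need not satisfy a maximum principle. The barrier may be any sum of a square integrable It\^o field and a continuous adapted field with square integrable supremum. For constant $a,b$ we prove that the equation has a unique solution for all compatible data if and only if $(1-a\mu)(1-b\mu)>0$ for every eigenvalue $\mu$ of the space-mean operator. For $a=0$ and generators of divergence type we also treat random, time-dependent reflection kernels dominated by a fixed bounded smoothing kernel. Here the exact condition is that the dominating kernel has spectral radius less than one. The case $a=b=0$ is the equation of Agram, Hilbert and {\O}ksendal.
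\end{abstract}

\section{Introduction}

A harvesting problem explains where our equation comes from. Let the bounded Lipschitz domain $D\subset\mathbb R^d$ represent a lake, and let $\chi_\theta$ be the uniform probability density on the ball $\{|x|<\theta\}$. The \emph{space-mean} of a function $v$ on $D$ is
\[
\overline v(x)=Gv(x)=\int_D\chi_\theta(x-y)v(y)\,dy .
\]
Suppose that under the harvesting effort $\xi$ the density of fish satisfies
\begin{equation}\label{state}
du=\Big[\frac12\Delta u+\alpha\overline u\Big]dt+\beta\overline u\,dB(t)-(\xi-a\overline\xi)(dt,x),\qquad u(0)=u_0,
\end{equation}
with no flux through $\partial D$, and that the expected income is
\begin{equation}\label{J}
J(\xi)=\E\Big[\int_D\int_0^T(h+u-b\overline u)\,\xi(dt,x)\,dx+\int_D\phi(x)u(T,x)\,dx\Big].
\end{equation}
The coefficient $a$ describes the effect of fishing at one point on the stock nearby. The coefficient $b$ describes the effect of the nearby stock on the unit profit.

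\begin{remark}\rm
Singular control of such models was studied by Agram, Hilbert and {\O}ksendal \cite{AHO}. When the unit profit depends on $\overline u$, the reflection term of the adjoint equation is nonlocal. Their main result \cite[Theorem 4.2]{AHO}, on existence and uniqueness for reflected BSPDEs, does not cover this. It admits the space-mean in the driver only, and its barrier is smooth.
\end{remark}

\noindent The first order conditions for \eqref{state}--\eqref{J} lead to the problem of finding adapted $Y$, $Z$ and a positive random measure $\eta$ such that
\begin{equation}\label{main}
\left\{
\begin{array}{l}
dY(t)=-\cA(t,Y(t),Z(t))\,dt-R\,\eta(dt)+Z(t)\,dB(t),\qquad Y(T)=\phi,\\[2pt]
MY(t)\ge L(t),\\[2pt]
\int_0^T\int_{\oD}(MY-L)\,d\eta=0 .
\end{array}
\right.
\end{equation}
In the example $MY=Y-a\overline Y$ and $R\eta=\eta-\overline{b\eta}$. In \cite{AHO} one has $M=R=I$ and $\cA=AY+F(t,Y,\overline Y,Z,\overline Z)$, with $A$ linear and coercive on $W^{1,2}(D)$ and $F$ Lipschitz.

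We work in the same space $W^{1,2}(D)$. Our generator $\cA$ is Lipschitz and coercive in the sense of \eqref{H} below, and it may be random, nonlinear and nonlocal in its leading part. Our barriers are those that can be squeezed between It\^o fields (Definition \ref{data}). In the last section we prove the following.

\begin{itemize}
\item Suppose that $M-I$ and $R-I$ are smoothing operators and that $MR$ is symmetric. Then \eqref{main} has a unique solution for all data if and only if $MR$ is positive definite (Theorem \ref{T1}). For constant $a,b$ this says that
\begin{equation}\label{ab}
(1-a\mu)(1-b\mu)>0\quad\text{for every eigenvalue $\mu$ of $G$.}
\end{equation}
\item Suppose that $M=I$, that $\cA$ is of divergence type, and that $I-R$ has a predictable kernel dominated by a bounded smoothing kernel $k$. Then \eqref{main} has a unique solution for all such kernels and data if and only if $k$ has spectral radius less than one (Theorem \ref{T2}).
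\item In both cases $\eta$ has a square integrable density if $M=I$, $\cA$ is of divergence type, and $L$ is an It\^o field compatible with $\cA$ (Theorem \ref{T3}). This gives an $L^2(D)$-valued reflection, as in \cite{AHO}. Without compatibility $\eta$ can be singular even for a smooth barrier.
\end{itemize}

\begin{remark}\rm
Reflected BSPDEs with $M=R=I$ and second order differential operators were solved by {\O}ksendal \textit{et al} \cite{OSZ} for regular barriers, and by Qiu and Wei \cite{QW} for quasi-continuous barriers. From \cite{QW} we take the plan of penalizing for the Laplacian and then using the method of continuity. Their setting, with Dirichlet conditions and a term in $\nabla Z$, is not contained in ours. Our class of barriers is modelled on the parabolic capacity of Pierre \cite{P}. Backward variational inequalities in Hilbert spaces, with normal reflection, are treated by Maticiuc and R\u{a}\c{s}canu \cite{MR}.

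In finite dimension, a symmetric positive definite reflection matrix is handled by a change of inner product; see Gassous \textit{et al} \cite{GRR} and Chassagneux and Richou \cite{CR}. The spectral radius condition is due to Harrison and Reiman \cite{HR}. Ramasubramanian \cite{R} used it for backward equations in an orthant, with a contraction in weighted total variation. Clarke \textit{et al} \cite{CPW} use it for a deterministic Skorokhod problem in $L^1(0,1)$. We borrow both devices. In our setting the reflection is a measure, the new inner product does not commute with the unbounded operator, and there is no comparison theorem. We know of no earlier existence and uniqueness theorem for BSPDEs with space-mean terms in the barrier or in the reflection.
\end{remark}

\section{The optimization problem}

Throughout, $B$ is an $m$-dimensional Brownian motion, $\{\mathcal F_t\}$ is its augmented filtration, and $\E_t=\E[\,\cdot\mid\mathcal F_t]$. We put
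\[
H=L^2(D),\qquad W=W^{1,2}(D),\qquad \cC=C(\oD),\qquad \cE=W\cap\cC .
\]
The inner product and norm of $H$ and $H^m$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the duality between $W^*$ and $W$. The operator $\Delta:W\to W^*$ is the Neumann Laplacian, $\langle\Delta y,v\rangle=-\int_D\nabla y\cdot\nabla v\,dx$. We write $\LL(X)$ for the square integrable progressively measurable $X$-valued processes on $[0,T]$.

In \eqref{state}--\eqref{J} let $a,\alpha\in\mathbb R$, $\beta\in\mathbb R^m$, $u_0\in H$ and $\phi\in L^2(\mathcal F_T;H)$. Let $h$ and $b$ be bounded adapted fields, continuous on $[0,T]\times\oD$. This section serves only to derive \eqref{main}, so we consider controls $\xi(dt,x)=\kappa(t,x)dt$ with $0\le\kappa\in\LL(H)$, and we do not discuss the existence of an optimal one. Put $M=I-aG$ and $R_tv=v-G(b(t)v)$. The adjoint equation is the linear BSPDE
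\begin{equation}\label{adj}
dp=-\Big[\frac12\Delta p+\alpha\overline p+\beta\cdot\overline q+R_t\kappa\Big]dt+q\,dB(t),\qquad p(T)=\phi .
\end{equation}
The next statement is the usual first order condition, obtained as in \cite{AHO,OSZ}.

\begin{theorem}[Necessary maximum principle]\label{NMP}
If $\xi$ is optimal in this class, then $(p,q,\xi)$ solves \eqref{main} with $\cA(t,y,z)=\frac12\Delta y+\alpha\overline y+\beta\cdot\overline z$ and $L=h+u-b\overline u$.
\end{theorem}

\dproof
Let $u'$ be the derivative of the state in a direction $\zeta\in\LL(H)$. It\^o's product formula and the symmetry of $G$ give
\[
\E(\phi,u'(T))=-\E\int_0^T\big[(Mp,\zeta)+(R_t\kappa,u')\big]dt .
\]
Since $L=h+R_t^*u$, the derivative of $J$ is $\E\int_0^T(L-Mp,\zeta)\,dt$. It is nonpositive for all $\zeta\ge0$ and for $\zeta=-\kappa$. Hence $Mp\ge L$ and $(Mp-L)\kappa=0$.
\fproof

\section{Application to the harvesting model}

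The barrier in Theorem \ref{NMP} is random and not smooth. It is the sum of the It\^o field $u$ and the continuous field $h-b\overline u$, so it is covered by the next section. We record what the results of that section give for this model. Let $m_d<0$ be the minimum of the Fourier transform $\widehat\chi_\theta$; it does not depend on $\theta$.

\begin{theorem}
The reflected BSPDE of Theorem \ref{NMP} has exactly one solution, for every admissible barrier $L$ with $L(T)\le M\phi$, in each of the following cases.
\begin{description}
\item[(a)] The coefficient $b$ is constant and \eqref{ab} holds. For every $D$ and $\theta$ this includes all $a,b\in[1/m_d,1]$.
\item[(b)] $a=0$ and $\sup|b|<1/\|G\|$. For every $D$ and $\theta$ this includes $|b|\le1$.
\end{description}
\end{theorem}

\dproof
Apply Theorem \ref{T1} in case (a), and Theorem \ref{T2} with $K=(\sup|b|)G$ in case (b). The function $\widehat\chi_\theta$ is real analytic and not constant, so $-1\le m_d<\widehat\chi_\theta<1$ almost everywhere. By Plancherel's theorem, every eigenvalue of the compact symmetric operator $G$ lies in $(m_d,1)$. This gives the stated ranges.
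\fproof

\begin{remark}\rm
For $d=1$ we have $m_1=\min(\sin s)/s\approx-0.217$, so (a) covers $-4.6\le a,b\le1$. Condition \eqref{ab} is not a smallness condition. It says that the closed interval with endpoints $a$ and $b$ contains no reciprocal of an eigenvalue of $G$, and so it allows arbitrarily large couplings.
\end{remark}

\section{Existence and uniqueness for reflected BSPDEs with space-mean barrier and reflection}

\subsection{Setting and main results}

Let $P_\varepsilon=e^{\varepsilon\Delta}$. This is a symmetric, positivity preserving semigroup. It is bounded and strongly continuous on each of $W^*$, $H$, $W$ and $\cC$, and for $\varepsilon>0$ it maps $H$ boundedly into $\cE$. The statements involving $\cC$ are in Nittka \cite[Section 4]{N} for $d\ge2$, and are elementary for $d=1$. In particular the eigenfunctions of $\Delta$ belong to $\cE$.

We call an operator $K$ on $H$ \emph{smoothing} if $K$ and $K^*$ map $H$ boundedly into $\cE$. The operator $G$ is smoothing, because $\chi_\theta\in L^2$ and $\nabla\chi_\theta$ is a finite measure. If $K$ is smoothing, then it is compact on $H$, and $I+K$ is bounded on $W^*,H,W$ and $\cC$. Operators of the form $I+K$ are closed under products and adjoints. If $I+K$ is injective, then it is invertible by the Fredholm alternative, and $(I+K)^{-1}=I-K(I+K)^{-1}$ is again of this form.

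We use the following spaces.
\begin{itemize}
\item $\bS$ consists of the pairs $(Y,Z)\in\LL(W)\times\LL(H^m)$ with $Y$ continuous in $H$ and
\[
\|(Y,Z)\|_\bS^2=\E\Big[\sup_t\|Y_t\|^2+\int_0^T\big(\|Y_t\|_W^2+\|Z_t\|^2\big)dt\Big]<\infty .
\]
\item $\bI$ consists of the \emph{It\^o fields}: the processes $U$ with $-dU=g^Udt-z^UdB$, where $(U,z^U)\in\bS$ and $g^U\in\LL(W^*)$. We put $\|U\|_\bI=\|(U,z^U)\|_\bS+\|g^U\|_{\LL(W^*)}$.
\item $\bV$ consists of the continuous adapted $H$-valued processes $V$ with $V_0=0$ whose total variation $|V|_T$ is in $L^2(\Omega)$.
\item $\bM$ consists of the positive random measures $\eta$ on $[0,T]\times\oD$ with total mass in $L^2(\Omega)$ such that, for all $v\in\cC$, the process $\int_{[0,t]\times\oD}v\,d\eta$ is adapted, continuous and null at $0$.
\end{itemize}
We write $\iint_s^t$ for the integral over $(s,t]\times\oD$. For a signed measure $\nu$, $|\nu|$ is its total variation measure and $|\nu|_T$ is the mass of $|\nu|$.

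\begin{definition}\label{data}\rm
A \emph{generator} is a progressively measurable map $\cA:\Omega\times[0,T]\times W\times H^m\to W^*$ with $\cA(\cdot,0,0)\in\LL(W^*)$ such that, for some constants $c_0,C_0>0$,
\begin{equation}\label{H}
\|\delta\cA\|_{W^*}\le C_0(\|\delta y\|_W+\|\delta z\|),\qquad
\langle\delta\cA,\delta y\rangle\le-c_0\|\delta y\|_W^2+C_0\|\delta y\|(\|\delta y\|+\|\delta z\|).
\end{equation}
Here $\delta y=y-y'$, $\delta z=z-z'$ and $\delta\cA=\cA(t,y,z)-\cA(t,y',z')$.

A continuous adapted $H$-valued process $L$ is an \emph{admissible barrier} if there are $L^j,U^j\in\bI$ with
\begin{equation}\label{squeeze}
L^j\le L\le L^j+U^j,\qquad \|U^j\|_\bI\to0 .
\end{equation}
A \emph{set of data} consists of a generator, an admissible barrier, and $\phi\in L^2(\mathcal F_T;H)$ with $M\phi\ge L_T$.
\end{definition}

We call a bounded linear operator $A:W\to W^*$ \emph{coercive} if $\langle Av,v\rangle\le-c_0\|v\|_W^2+C_0\|v\|^2$. This is the sign in which coercivity is used in the proof in \cite{AHO}. For such $A$ and Lipschitz $F$ with $F(\cdot,0)\in\LL(H)$, the map $Ay+F(t,y,\overline y,z,\overline z)$ is a generator.

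It\^o fields are admissible barriers, and so are sums of admissible barriers. Every adapted field $\ell$ that is continuous on $[0,T]\times\oD$, with $\E\sup|\ell|^2<\infty$, is also admissible. Indeed,
\[
\ell^j_t=j\int_{t-1/j}^tP_{1/j}\ell_{s\vee0}\,ds\qquad\text{and}\qquad e^j_t=\E_t\Big[\sup_{[0,T]\times\oD}|\ell-\ell^j|\Big]
\]
are It\^o fields with $\|e^j\|_\bI\to0$, and we can take $L^j=\ell^j-e^j$ and $U^j=2e^j$.

\begin{definition}\rm
A \emph{solution} of \eqref{main} is a triple $(Y,Z,\eta)\in\bS\times\bM$ such that $MY\ge L$,
\begin{equation}\label{weak}
(Y_t,v)=(\phi,v)+\int_t^T\langle\cA(s,Y_s,Z_s),v\rangle ds+\iint_t^TR^*v\,d\eta-\int_t^T(Z_s,v)\,dB_s
\end{equation}
for all $v\in\cE$ and $t\in[0,T]$, and
\begin{equation}\label{sk}
\iint_0^TP_\varepsilon(MY-L)\,d\eta\to0\quad\text{in probability as }\varepsilon\to0 .
\end{equation}
\end{definition}

Condition \eqref{sk} is the ordinary Skorokhod condition if $MY-L$ is continuous on $[0,T]\times\oD$, or if $\eta$ is given by an $H$-valued process of finite variation. All equations below are understood in the weak sense of \eqref{weak}.

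\begin{theorem}[Existence and uniqueness of solutions]\label{T1}
Let $M-I$ and $R-I$ be smoothing, and let $N=MR$ be symmetric. The following are equivalent.
\begin{description}
\item[(i)] $(Nv,v)>0$ for all $v\in H\setminus\{0\}$.
\item[(ii)] Equation \eqref{main} has a unique solution for every set of data.
\end{description}
If (i) holds, then $(Y,Z)$ is the limit in $\bS$ of the solutions of the penalized equations, in which $\eta$ is replaced by $n(MY-L)^-dt\,dx$.

If (i) fails, then for every coercive linear $A$ there is a deterministic barrier for which \eqref{main} has two solutions, with $\phi=0$ and with $\cA$ equal to $A$ plus a linear operator of rank at most one. If $M$ is injective, one can take $\cA=A$.
\end{theorem}

We say that $\cA$ is of \emph{divergence type} if $\cA(t,y,z)=\dv(\sigma\nabla y)+F(t,y,z)$. Here $\langle\dv(\sigma\nabla y),v\rangle=-\int_D\sigma\nabla y\cdot\nabla v\,dx$, and the matrix field $\sigma(t,\omega,x)$ is bounded, progressively measurable and uniformly elliptic. The map $F$ is progressively measurable and uniformly Lipschitz from $W\times H^m$ to $H$, with $F(\cdot,0,0)\in\LL(H)$. It may be nonlocal in both $y$ and $z$.

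Let $k\ge0$ be a bounded Borel function on $\oD\times\oD$. We call it a \emph{smoothing kernel} if the functions
\[
Kv(x)=\int_Dk(x,y)v(y)\,dy,\qquad K^*v(y)=\int_Dk(x,y)v(x)\,dx
\]
are continuous on $\oD$ for all $v\in H$, and $K$ is smoothing. An example is $\chi_\theta(x-y)$.

\begin{theorem}[Random reflection kernels]\label{T2}
Let $M=I$, let $\cA$ be of divergence type, and let $k$ be a smoothing kernel. Denote by $r(K)$ the spectral radius of $K$ on $H$. In \eqref{weak} let
\[
R_t^*v(y)=v(y)-\int_D\gamma(t,x,y)v(x)\,dx,
\]
where $\gamma$ is a jointly measurable predictable field with $|\gamma(t,x,y)|\le k(x,y)$.
\begin{description}
\item[(a)] If $r(K)<1$, then \eqref{main} has a unique solution for every such $\gamma$, every admissible $L$ and every $\phi\in L^2(\mathcal F_T;H)$ with $\phi\ge L_T$.
\item[(b)] If $r(K)\ge1$, then there is no solution for $\gamma=k$, $\phi=0$ and $L_t=\sqrt{T-t}$.
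\end{description}
\end{theorem}

\begin{theorem}[Density of the reflection]\label{T3}
Let $M=I$, let $\cA$ be of divergence type, and assume the hypotheses of Theorem \ref{T1}(i) or of Theorem \ref{T2}(a). If
\begin{equation}\label{comp}
L\in\bI\qquad\text{and}\qquad\dv(\sigma\nabla L)-g^L\in\LL(H),
\end{equation}
then $\eta=\kappa\,dt\,dx$ with $\kappa\in\LL(H)$ and $(Y-L)\kappa=0$.
\end{theorem}

\begin{remark}\rm
Smoothness of $L$ cannot replace \eqref{comp}, even when $M=R=I$. Take $D=(-1,1)$, $\cA=\Delta y-2$ and $L=\phi=x^2$. The solution is $Y=x^2$, $Z=0$, $\eta=2\,dt\otimes(\delta_{-1}+\delta_1)$. This is why $\eta$ is allowed to be a measure on the closed domain.
\end{remark}

\subsection{Three lemmas}

In this subsection and the next, $N$ is symmetric and positive definite, $N-I$ is smoothing, and $S=N^{-1}$. Then $S-I$ is smoothing, and $(Sv,v)$ is equivalent to $\|v\|^2$. Consider
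\begin{equation}\label{u}
-du=g\,dt+dV+N\nu(dt)-z\,dB,
\end{equation}
where $(u,z)\in\bS$, $g\in\LL(W^*)$, $V\in\bV$, and $\nu$ is a difference of two elements of $\bM$.

\begin{lemma}\label{ito}
As $\varepsilon\to0$, the process $\iint_t^TP_\varepsilon u\,d\nu$ converges in $L^1(\Omega;C[0,T])$ to a process $[u,\nu]_t$, and
\begin{align}
(Su_t,u_t)+\int_t^T(Sz,z)\,ds={}&(Su_T,u_T)+2\int_t^T\langle g,Su\rangle ds+2\int_t^T(Su,dV)\nonumber\\
&+2[u,\nu]_t-2\int_t^T(Su,z)\,dB .\label{itof}
\end{align}
Suppose in addition that $g=g_0+f$, that $(g_0,u,z)$ satisfies \eqref{H} in place of $(\delta\cA,\delta y,\delta z)$, and that $[u,\nu]_t\le\Gamma$ for all $t$, where $\Gamma$ is a random variable. Then
\begin{equation}\label{energy}
\|(u,z)\|_\bS^2\le C\,\E\Big[\|u_T\|^2+\int_0^T\|f\|_{W^*}^2dt+|V|_T^2+\Gamma\Big],
\end{equation}
where $C$ depends only on $c_0$, $C_0$, $N$ and an upper bound for $T$.
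\end{lemma}

\dproof
The operator $NP_\varepsilon$ is bounded from $H$ to $\cC$. Testing \eqref{u} with $P_\varepsilon v$, $v\in H$, therefore shows that $P_\varepsilon u$ is a continuous $H$-valued semimartingale. Apply It\^o's formula to $(SP_\varepsilon u,P_\varepsilon u)$. By dominated convergence and the Burkholder inequality, the terms without $\nu$ converge in $L^1(\Omega;C[0,T])$ to the corresponding terms of \eqref{itof}. The remaining term is
\[
2\iint_t^TNP_\varepsilon SP_\varepsilon u\,d\nu=2\iint_t^T(P_{2\varepsilon}u+E_\varepsilon u)\,d\nu,\qquad
E_\varepsilon=P_\varepsilon(S-I)P_\varepsilon+(N-I)P_\varepsilon SP_\varepsilon .
\]
The operators $E_\varepsilon:H\to\cC$ are uniformly bounded, and they converge strongly to $S-I+(N-I)S=0$. Each path of $u$ has compact range in $H$, so $\sup_t\|E_\varepsilon u_t\|_\cC\to0$ a.s. The contribution of $E_\varepsilon$ is dominated by $C|\nu|_T\sup_t\|u_t\|$, and hence tends to zero in $L^1(\Omega;C[0,T])$. This proves the first assertion.

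For the second, note that $\|(S-I)u\|_W\le C\|u\|$. Hence
\[
\langle g_0,Su\rangle\le-c_0\|u\|_W^2+C\|u\|(\|u\|_W+\|z\|).
\]
Put $\Xi=\|u_T\|^2+\int_0^T\|f\|_{W^*}^2dt+|V|_T\sup_t\|u_t\|+\Gamma$. By \eqref{itof} and Young's inequality, there is $c>0$ with
\[
c\|u_t\|^2+c\int_t^T(\|u\|_W^2+\|z\|^2)\,ds\le C\,\Xi+C\int_t^T\|u\|^2ds-2\int_t^T(Su,z)\,dB .
\]
The stochastic integral has mean zero. Gronwall's inequality, followed by the Burkholder inequality, gives $\|(u,z)\|_\bS^2\le C\,\E\,\Xi$. One more use of Young's inequality gives \eqref{energy}.
\fproof

If $\nu$ has a density $\kappa\in\LL(H)$, then $[u,\nu]_t=\int_t^T(u,\kappa)\,ds$.

\begin{lemma}\label{convex}
Let $\nu=0$ in \eqref{u}. Let $w\ge0$ be Lipschitz on $\oD$, and let $\varphi:\mathbb R\to[0,\infty)$ be convex, with $\varphi(0)=0$ and with Lipschitz derivative. If $\varphi(u_T)=0$, then
\[
\E_t\Big[\int_t^T\langle g,w\varphi'(u)\rangle ds+\int_t^T(w\varphi'(u),dV)\Big]\ge0 .
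\]
\end{lemma}

\dproof
Put $\Phi(v)=\int_Dw\varphi(v)\,dx$ and $u^\varepsilon=P_\varepsilon u$. For a partition $(t_i)$ of $[t,T]$, convexity gives
\[
\Phi(u^\varepsilon_{t_i})-\Phi(u^\varepsilon_{t_{i+1}})\le\big(w\varphi'(u^\varepsilon_{t_i}),u^\varepsilon_{t_i}-u^\varepsilon_{t_{i+1}}\big).
\]
We sum, apply $\E_t$ and refine the partition. This gives
\[
0\le\Phi(u_t^\varepsilon)\le\E_t\Big[\Phi(u^\varepsilon_T)+\int_t^T(P_\varepsilon g,w\varphi'(u^\varepsilon))\,ds+\int_t^T\big(P_\varepsilon(w\varphi'(u^\varepsilon)),dV\big)\Big].
\]
As $\varepsilon\to0$, $w\varphi'(u^\varepsilon)$ tends to $w\varphi'(u)$ in $L^2(\Omega;C([0,T];H))$. It is bounded in $\LL(W)$, so it also converges weakly there. Since $P_\varepsilon g\to g$ in $\LL(W^*)$, we may pass to the limit.
\fproof

For a generator $\cA$ put $\cA_s=(1-s)\Delta+s\cA$, $0\le s\le1$. These generators satisfy \eqref{H} with constants independent of $s$.

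\begin{lemma}\label{free}
For every generator $\cA$, every $V\in\bV$ and every $\phi\in L^2(\mathcal F_T;H)$, the equation $-dY=\cA(t,Y,Z)dt+dV-Z\,dB$, $Y_T=\phi$, has a unique solution in $\bS$.
\end{lemma}

\dproof
Uniqueness follows from \eqref{energy}. Consider first the generator $\Delta+f$, with $f\in\LL(W^*)$. If $\phi,f,V$ take values in the span of finitely many eigenfunctions of $\Delta$, the equation is a finite system of linear BSDEs, and it is solved by martingale representation. The spectral projections of $\Delta$ converge strongly in $H$ and in $W^*$. They also approximate $V$ in the norm $(\E|V|_T^2)^{1/2}$, since $dV=\vartheta\,d|V|$ with $\|\vartheta\|=1$. Thus \eqref{energy} gives existence for general $\phi,f,V$.

Now assume existence for $\cA_s+f$ and all $f$. Send $(y,z)\in\bS$ to the solution for the generator
\begin{equation}\label{cont}
\cA_s+f+(s'-s)\big(\cA(t,y_t,z_t)-\Delta y_t\big).
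\end{equation}
By \eqref{energy}, this map is a $\frac12$-contraction if $s'-s$ is below a positive threshold independent of $s$ and $f$. Its fixed point solves the equation for $\cA_{s'}+f$. We reach $s=1$ in finitely many steps.
\fproof

\subsection{The penalized equations}

We now solve \eqref{main} with $M=I$, $R=N$ and an additional term $V\in\bV$, that is,
\begin{equation}\label{base}
-dY=\cA(t,Y,Z)dt+dV+N\eta(dt)-Z\,dB,\qquad Y_T=\phi,\qquad Y\ge L,
\end{equation}
together with \eqref{sk}. The map $\cA+nN(y-L_t)^-$ is a generator. By Lemma \ref{free} there is therefore a unique $(Y^n,Z^n)\in\bS$ with
\[
-dY^n=\big[\cA(t,Y^n,Z^n)+N\kappa^n\big]dt+dV-Z^ndB,\qquad Y^n_T=\phi,\qquad\kappa^n=n(Y^n-L)^- .
\]
We put $\eta^n=\kappa^ndt\,dx$.

\begin{proposition}\label{P}
For every set of data and every $V\in\bV$, problem \eqref{base} has a unique solution. Moreover $(Y^n,Z^n)\to(Y,Z)$ in $\bS$, and every subsequence has a further subsequence along which $\eta^n\to\eta$ weakly a.s.
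\end{proposition}

\dproof
\textbf{Step 1: estimates uniform in $n$.} Fix $\Lambda\in\bI$ with $\Lambda\ge L$, for example $\Lambda=L^1+U^1$, and put
\[
\mathfrak b=(\E\|\phi\|^2)^{1/2}+\|\cA(\cdot,0,0)\|_{\LL(W^*)}+(\E|V|_T^2)^{1/2}+\|\Lambda\|_\bI .
\]
We have $(Y^n-\Lambda)\kappa^n\le0$. So \eqref{energy} applies to $u=Y^n-\Lambda$, with $\nu=\eta^n$, $\Gamma=0$ and $f=\cA(t,\Lambda,z^\Lambda)-g^\Lambda$. Testing the equation with $S1\in\cE$ then expresses the mass of $\eta^n$ through the other terms. We obtain
\begin{equation}\label{apriori}
\|(Y^n,Z^n)\|_\bS+(\E|\eta^n|_T^2)^{1/2}\le C\mathfrak b .
\end{equation}
Let $U\in\bI$. Write \eqref{itof} for $Y^n+U$, and subtract the same formula for $Y^n$ and for $U$. This gives
\begin{align}
\E\int_0^T(U,\kappa^n)\,dt={}&\E\Big[(SY^n_0,U_0)-(S\phi,U_T)-\int_0^T(SU,dV)\Big]\nonumber\\
&+\E\int_0^T\Big[(SZ^n,z^U)-\langle\cA(t,Y^n,Z^n),SU\rangle-\langle g^U,SY^n\rangle\Big]dt\nonumber\\
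\le{}&C\mathfrak b\,\|U\|_\bI .\label{dual}
\end{align}
Now replace $(\cA,V,L)$ by $(\cA+f,\tilde V,\tilde L)$, where $|L-\tilde L|\le U\in\bI$, and mark the new quantities with a tilde. Since $r\mapsto r^-$ is nonincreasing,
\[
(Y^n-\tilde Y^n)(\kappa^n-\tilde\kappa^n)\le(L-\tilde L)(\kappa^n-\tilde\kappa^n)\le U(\kappa^n+\tilde\kappa^n).
\]
By \eqref{energy} and \eqref{dual},
\begin{equation}\label{stab}
\|(Y^n-\tilde Y^n,Z^n-\tilde Z^n)\|_\bS^2\le C\Big(\|f\|_{\LL(W^*)}^2+\E|V-\tilde V|_T^2+(\mathfrak b+\tilde{\mathfrak b})\|U\|_\bI\Big),
\end{equation}
with $C$ independent of $n$. Hence the property that $(Y^n,Z^n)$ is a Cauchy sequence passes to limits of data for which the right side of \eqref{stab} tends to zero.

\medskip\noindent\textbf{Step 2: convergence for $\cA=\Delta+f$.} First let $L=0$, $V=0$ and $f\in\LL(H)$. Apply Lemma \ref{convex} with $w=1$ and $\varphi(r)=\frac12(r^-)^2$. Since $\langle\Delta y,y^-\rangle\ge0$, we get
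\[
\E\int_0^T(N\kappa^n,\kappa^n)\,dt\le\E\int_0^T\|f\|\,\|\kappa^n\|\,dt .
\]
So $\kappa^n$ is bounded in $\LL(H)$. Also
\[
(Y^n-Y^l)(\kappa^n-\kappa^l)\le\Big(\frac1n+\frac1l\Big)\kappa^n\kappa^l,
\]
and \eqref{energy} shows that $(Y^n,Z^n)$ is a Cauchy sequence.

By \eqref{stab} this extends to $f\in\LL(W^*)$. It then extends to $L\in\bI$, by subtracting $L$ from $Y^n$. For an admissible $L$ we use \eqref{stab} with the barriers $L^j$ of \eqref{squeeze}, which satisfy $L^j\le\Lambda$ and $L^j_T\le\phi$.

Next let $V$ take values in the span of finitely many eigenfunctions of $\Delta$. Then $V$ is a continuous field, so $L+V$ is admissible. The process $Y^n+V$ solves the penalized equation with barrier $L+V$, generator $\Delta+f-\Delta V$, terminal value $\phi+V_T$ and no $dV$ term. Hence it converges. A general $V\in\bV$ is reached by \eqref{stab} and the approximation used in Lemma \ref{free}.

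\medskip\noindent\textbf{Step 3: convergence for a general generator.} Assume convergence for $\cA_s+f$ and all $f\in\LL(W^*)$. Let $\Psi_n(y,z)$ be the $n$-th penalized solution for the generator \eqref{cont}. By \eqref{stab}, $\Psi_n$ is a $\frac12$-contraction of $\bS$ if $s'-s$ is below a positive threshold independent of $n$, $s$ and $f$. Its fixed point $X_n$ is the $n$-th penalized solution for $\cA_{s'}+f$. By assumption, $\Psi_n$ converges pointwise to a map $\Psi$. This map is a $\frac12$-contraction, and its fixed point $X$ satisfies
\[
\|X_n-X\|_\bS\le2\|\Psi_nX-\Psi X\|_\bS\to0 .
\]
After finitely many steps we obtain a limit $(Y,Z)\in\bS$ for the generator $\cA$.

\medskip\noindent\textbf{Step 4: the limit is a solution.} Let $v\in\cE$. Testing with $Sv$ shows that $\iint_0^tv\,d\eta^n$ converges in $L^2(\Omega;C[0,T])$. Choose a countable subset of $\cE$ that is dense in $\cC$ and contains $1$. From any subsequence we can extract one along which the convergence is a.s. uniform in $t$, for each $v$ in this set. Along it, $\eta^n$ converges weakly a.s. to a positive measure $\eta$. The limit processes are continuous, adapted and square integrable, so $\eta\in\bM$, and the equation in \eqref{base} holds. By \eqref{apriori}, $\E\int_0^T\int_D(Y^n-L)^-dx\,dt\le C\mathfrak b/n$. Hence $Y\ge L$.

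It remains to prove \eqref{sk}. Write \eqref{itof} for $Y^n-L^j$ and for $Y-L^j$, and take expectations. All terms other than the bracket converge as $n\to\infty$, so the expected brackets converge too. Now $0\le Y-L\le Y-L^j$, and $(Y^n-L^j)\kappa^n\le U^j\kappa^n$. Using \eqref{dual}, we get
\begin{align*}
\limsup_{\varepsilon\to0}\E\iint_0^TP_\varepsilon(Y-L)\,d\eta&\le\E[Y-L^j,\eta]_0\\
&=\lim_{n\to\infty}\E\int_0^T(Y^n-L^j,\kappa^n)\,dt\le C\mathfrak b\,\|U^j\|_\bI .
\end{align*}
Letting $j\to\infty$ gives \eqref{sk}.

\medskip\noindent\textbf{Uniqueness.} For two solutions, the positivity of $P_\varepsilon$ gives
\[
\iint_t^TP_\varepsilon(Y-Y')\,d(\eta-\eta')\le\iint_0^TP_\varepsilon(Y-L)\,d\eta+\iint_0^TP_\varepsilon(Y'-L)\,d\eta' .
\]
By \eqref{sk}, $[Y-Y',\eta-\eta']_t\le0$ for all $t$. So $(Y,Z)=(Y',Z')$ by \eqref{energy}. The equation then gives $\eta=\eta'$, because $N\cE=\cE$ is dense in $\cC$.
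\fproof

\subsection{Proof of Theorem \ref{T1}}

\textbf{Reduction.} Suppose that $M$ is invertible. Test \eqref{weak} with $M^*v$, and note that $R^*M^*=N$. We see that $(Y,Z,\eta)$ solves \eqref{main} if and only if $(MY,MZ,\eta)$ solves it with $(M,R,\phi)$ replaced by $(I,N,M\phi)$ and with $\cA$ replaced by
\[
\widehat\cA(t,y,z)=M\cA(t,M^{-1}y,M^{-1}z).
\]
This is again a generator. Indeed,
\[
\langle M\delta\cA,M\delta y\rangle=\langle\delta\cA,\delta y\rangle+\langle\delta\cA,(M^*M-I)\delta y\rangle,
\]
the last term is at most $C(\|\delta y\|_W+\|\delta z\|)\|\delta y\|$, and $M$ is an isomorphism of $W$, $H$ and $W^*$. The penalized equations correspond in the same way.

\medskip\noindent\textbf{Sufficiency.} Under (i), $N$ and $R$ are injective and hence invertible. So is $M=NR^{-1}$. The reduction and Proposition \ref{P} give (ii) and the convergence of the penalized solutions.

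\medskip\noindent\textbf{Necessity.} We construct deterministic solutions, with $Z=0$, in the reversed time $\tau=T-t$. Let $\tilde A$ be linear and coercive, so that it generates an analytic semigroup on $H$. For $f\in L^2(0,T;H)$, the variational solution of $y'=\tilde Ay+f$, $y(0)=0$, then has $y'\in L^2(0,T;H)$, by de Simon's maximal regularity theorem \cite{dS}. Thus $y\in W^{1,2}((0,T)\times D)$.

Suppose that we have found a nonzero $\zeta\in L^2(0,T;H)$ and $y\in L^2(0,T;W)$ with
\begin{equation}\label{diff}
y'=\tilde Ay+R\zeta,\qquad y(0)=0,\qquad (My)\,\zeta\le0 .
\end{equation}
Let $y_\pm$ solve $y_\pm'=\tilde Ay_\pm+R\zeta^\pm$, $y_\pm(0)=0$, so that $y_+-y_-=y$. Put $L=\min(My_+,My_-)$. Then $L\in W^{1,2}((0,T)\times D)\subset\bI$, and $L$ vanishes at $\tau=0$. Moreover
\[
(My_\pm-L)\zeta^\pm=(My)^\pm\zeta^\pm=0 .
\]
So $(y_\pm,0,\zeta^\pm dt\,dx)$ are two different solutions with the same data. Assuming that (i) fails, we now produce \eqref{diff}. There are three cases.

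\smallskip\noindent\emph{Case 1: $Re=0$ for some $e\ne0$.} Take $\tilde A=A$, $y=0$ and $\zeta=e$.

\smallskip\noindent\emph{Case 2: $R$ is invertible and $Me=0$ with $\|e\|=1$.} Then $e=(I-M)e\in W$. The operator $\tilde Av=Av-(v,e)Ae$ is coercive, and $\tilde Ae=0$. Take $y=\tau e$ and $\zeta=R^{-1}e$.

\smallskip\noindent\emph{Case 3: $M$ and $R$ are invertible.} The reduction replaces $A$ by the coercive operator $MAM^{-1}$, so we may assume that $M=I$ and $R=N$. The operator $N$ is injective and not positive definite, and $N-I$ is compact. So $N$ has a least eigenvalue $-c<0$, with an eigenvector $e\in W$, and $N+c\ge0$. For $\varepsilon>0$ solve
\[
v_\varepsilon'=Av_\varepsilon-\frac{(N+c)v_\varepsilon}{c(\tau+\varepsilon)},\qquad v_\varepsilon(0)=e .
\]
Test this equation with $v_\varepsilon-e$. Since $(N+c)e=0$, the last term has a favourable sign, and Gronwall's inequality gives
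\[
\|v_\varepsilon(\tau)-e\|^2+\int_0^\tau\|v_\varepsilon-e\|_W^2\,ds\le C\tau,
\]
with $C$ independent of $\varepsilon$. Let $v$ be a weak limit point of $v_\varepsilon$ in $L^2(0,T;W)$ as $\varepsilon\to0$. Then $\|v(\tau)-e\|^2\le C\tau$ a.e., so $v\ne0$. The function $y_\varepsilon=(\tau+\varepsilon)v_\varepsilon$ solves
\[
y_\varepsilon'=Ay_\varepsilon-c^{-1}Nv_\varepsilon,\qquad y_\varepsilon(0)=\varepsilon e .
\]
In the limit, $y=\tau v$ and $\zeta=-v/c$ satisfy \eqref{diff} with $\tilde A=A$.
\fproof

\subsection{Proof of Theorem \ref{T2}}

\textbf{(a)} Fix $\rho\in(r(K),1)$. The series $w_0=\sum_{i\ge0}\rho^{-i}(K^*)^i1$ converges in $H$, and $w_0=1+\rho^{-1}K^*w_0$. So $w_0$ is continuous, $w_0\ge1$, and $\rho w_0-K^*w_0=\rho$. Any Lipschitz function $w$ that is uniformly close enough to $w_0$ satisfies
\begin{equation}\label{w}
w>0\qquad\text{and}\qquad K^*w\le\rho w\qquad\text{on }\oD .
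\end{equation}
For $\nu,\nu'\in\bM$ put
\[
X_t=\iint_0^tw\,d|\nu-\nu'|,\qquad \mathsf d(\nu,\nu')=\Big\|\sup_t\E_t[X_T-X_t]\Big\|_{L^2(\Omega)} .
\]
Doob's inequality gives $\mathsf d\le2\|X_T\|_{L^2}$. The classical energy identity for increasing processes gives
\[
\E X_T^2=2\E\int_0^T\E_t[X_T-X_t]\,dX_t\le2\,\mathsf d\,\|X_T\|_{L^2}.
\]
Thus the metric $\mathsf d$ is equivalent to $(\E|\nu-\nu'|_T^2)^{1/2}$, and $(\bM,\mathsf d)$ is complete.

For $\nu\in\bM$ define $V^\nu\in\bV$ by
\[
V^\nu_t(x)=-\iint_0^t\gamma(s,x,y)\,\nu(ds,dy).
\]
Since $k$ is bounded, $|V^\nu-V^{\nu'}|_T\le C|\nu-\nu'|_T$. Let $\Theta\nu$ be the measure given by Proposition \ref{P} for $N=I$ and $V=V^\nu$. The solutions of \eqref{main} correspond exactly to the fixed points of $\Theta$.

Let $(u,z,\delta\kappa)$ be the difference of the $n$-th penalized triples for $V^\nu$ and $V^{\nu'}$. By \eqref{stab},
\begin{equation}\label{uz}
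\|(u,z)\|_\bS\le C\,\mathsf d(\nu,\nu').
\end{equation}
We apply Lemma \ref{convex} to $u$, with $\varphi(r)=\sqrt{r^2+\varepsilon^2}-\varepsilon$. Since $|\varphi'|\le1$ and $\varphi''\ge0$, we have
\begin{gather*}
\langle\dv(\sigma\nabla u),w\varphi'(u)\rangle\le-\int_D\varphi'(u)\,\sigma\nabla u\cdot\nabla w\,dx\le C\|u\|_W,\\
\int_t^T\big(w\varphi'(u),d(V^\nu-V^{\nu'})\big)\le\iint_t^TK^*w\,d|\nu-\nu'|\le\rho(X_T-X_t).
\end{gather*}
The term coming from $F$ is at most $C(\|u\|_W+\|z\|)$. Finally, $u\,\delta\kappa\le0$, and $\delta\kappa=0$ where $u=0$. So $\varphi'(u)\delta\kappa\to-|\delta\kappa|$ as $\varepsilon\to0$. It follows that
\begin{equation}\label{kato}
\E_t\int_t^T\int_Dw|\delta\kappa|\,dx\,ds\le\rho\,\E_t[X_T-X_t]+C\,\E_t\int_t^T(\|u\|_W+\|z\|)\,ds .
\end{equation}
Let $n\to\infty$ along a subsequence for which both sequences of measures converge weakly a.s. The pair $(u,z)$ converges in $\bS$. Weighted total variation on the relatively open set $(t,T]\times\oD$ is weakly lower semicontinuous. By Fatou's lemma, \eqref{kato} therefore holds in the limit with $\E_t\iint_t^Tw\,d|\Theta\nu-\Theta\nu'|$ on the left. Both sides have continuous versions, so we may take the supremum over $t$. Doob's inequality and \eqref{uz} give
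\[
\mathsf d(\Theta\nu,\Theta\nu')\le(\rho+C\sqrt T)\,\mathsf d(\nu,\nu').
\]

All our arguments apply to any subinterval of $[0,T]$. The factor $\sqrt T$ is then replaced by the square root of its length, and $C$ depends neither on the subinterval nor on the terminal value. So $\Theta$ is a contraction on all sufficiently short intervals. Solutions can be restricted to subintervals and concatenated, and they satisfy $Y_t\ge L_t$ at the endpoints. Working backwards from $T$ gives existence and uniqueness on $[0,T]$.

\medskip\noindent\textbf{(b)} By the Krein--Rutman theorem \cite{KR}, a compact positivity preserving operator on $H$ with spectral radius $r>0$ has a nonnegative eigenfunction for the eigenvalue $r$. So $K^*w=r(K)w$ for some nonzero $w\ge0$. Then $w\in\cE$, and $R^*w=(1-r(K))w\le0$ on $\oD$. If a solution existed, \eqref{weak} with $v=w$ would give
\[
\sqrt{T-t}\,(1,w)\le\E(Y_t,w)\le\|w\|_W\sqrt{T-t}\,\Big(\E\int_t^T\|\cA(s,Y_s,Z_s)\|_{W^*}^2ds\Big)^{1/2}.
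\]
This is false for $t$ close to $T$.
\fproof

\subsection{Proof of Theorem \ref{T3}}

Suppose first that $R=N$ is as in Theorem \ref{T1}(i). The process $u=Y^n-L$ satisfies \eqref{u} with $V=0$, $\nu=0$ and
\[
g=\dv(\sigma\nabla u)+f^n+N\kappa^n,\qquad f^n=F(t,Y^n,Z^n)+\dv(\sigma\nabla L)-g^L .
\]
By \eqref{comp} and \eqref{apriori}, $f^n$ is bounded in $\LL(H)$. Since $\langle\dv(\sigma\nabla u),u^-\rangle\ge0$, the argument at the start of Step 2 bounds $\kappa^n$ in $\LL(H)$. Any weak limit point is a density of $\eta$.

Now consider the setting of Theorem \ref{T2}(a), on an interval where $\Theta$ is a contraction. As in \eqref{w}, choose a Lipschitz $\psi>0$ with $K\psi\le\rho\psi$ on $\oD$, and put $\pi=w/\psi$. The Cauchy--Schwarz inequality gives $(K|v|)^2\le\rho\psi K(v^2/\psi)$. Hence we have Schur's bound
\[
\int_D\pi(K|v|)^2dx\le\rho^2\int_D\pi v^2dx .
\]
Let $\|\cdot\|_\pi$ be the norm of $\LL(H)$ with weight $\pi$. Suppose that $\nu$ has a density $\lambda\in\LL(H)$, and consider the penalized equations defining $\Theta\nu$. Apply Lemma \ref{convex} to $u=Y^n-L$, with weight $\pi$ and $\varphi(r)=\frac12(r^-)^2$. We have
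\[
-\langle\dv(\sigma\nabla u),\pi u^-\rangle\le C\|u\|_W\|u^-\|,\qquad |dV^\nu/dt|\le K\lambda .
\]
Therefore
\[
\|\kappa^n\|_\pi\le\rho\|\lambda\|_\pi+C\big(1+\|(Y^n,Z^n)\|_\bS\big).
\]
By \eqref{apriori}, $\Theta\nu$ has a density of norm at most $\rho\|\lambda\|_\pi+C(1+\mathsf d(\nu,0))$, where $C$ now depends on the data.

The iterates $\Theta^i0$ converge to $\eta$ in $(\bM,\mathsf d)$. Since $\rho<1$, their densities are bounded in $\LL(H)$. Thus $\eta$ has a density $\kappa\in\LL(H)$. In both cases \eqref{sk} gives $(Y-L)\kappa=0$.
\fproof

\end{document}
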